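# Tight Regret Bounds for Single-pass Streaming Bandits When the Stream Depends on the Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

For single-pass streaming multi-armed bandits (MABs) with $K$ arms and $T$ trials, Wang [ICML'23] showed that the optimal expected regret with sublinear memory is $\Theta(K^{1/3}T^{2/3})$, and that $O(\log^* K)$ stored arms attain it. The stream in that result is worst-case, but it is fixed before any reward is drawn. We determine the optimal regret, up to absolute constants and for every memory size $m\le K/20$, in two models where the stream depends on the rewards.

If an adversary reads the first $\ell$ rewards of every arm and then chooses only the *order*, the optimal regret is
$$\Theta\Big(K^{1/3}T^{2/3}+\min\Big\{\tfrac{K\ell}{m},\ \sqrt{\ell T},\ \big(\tfrac{K\ln K}{m}\big)^{1/3}T^{2/3},\ T^{3/4}\ln^{1/4}K\Big\}\Big).$$
In particular, $\Theta(\log K)$ stored arms are necessary and sufficient to keep the fixed-order rate for all $\ell$ and $T$. If the adversary sees only the past but chooses the arms themselves, the optimal regret is $\Theta\big((K(1+\ln\min\{K/m,T/K\}))^{1/3}T^{2/3}\big)$, and the memory threshold rises to $\Theta(K)$. One deterministic algorithm gives both upper bounds. It repeatedly samples the arm with the highest *lower* confidence bound.

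## 1 Introduction

In the streaming MABs model of Assadi and Wang [AW20], $K$ arms arrive one at a time. The algorithm can store only $m$ of them, and a discarded arm never returns. The simplest strategy is uniform exploration, which samples all arms equally and commits to the empirical winner. Its regret over $T$ trials is $O((K\log T)^{1/3}T^{2/3})$. Wang [Wan23] removed the logarithm using $O(\log^*K)$ stored arms, and proved a matching lower bound for $m\le K/20$.

These results are stated for a worst-case order. In most of the streaming literature, this means that the order may depend on all the data. In streaming MABs, it means that the order may depend on the means but not on the realized rewards.

The distinction is irrelevant to uniform exploration, whose estimates are the same in every order. It matters for the algorithm of [Wan23]. That algorithm saves the logarithm by taking union bounds over small groups of consecutive arms, so it relies on the neighbors of the best arm being no luckier than usual. This raises a question.

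> *Can the logarithm still be removed when the stream depends on the rewards, and how much memory does it take?*

**Our Contributions.** We answer the question for two adversaries. An *$\ell$-preview adversary* fixes the arms, reads the first $\ell$ rewards of each, and chooses the order. An *adaptive adversary* sees no future rewards, but chooses each new arm after watching the algorithm. Define
$$\Psi=\min\Big\{\frac{K\ell}{m},\ \sqrt{\ell T},\ \Big(\frac{K\ln K}{m}\Big)^{1/3}T^{2/3},\ T^{3/4}\ln^{1/4}K\Big\},\qquad \Lambda=1+\ln\min\Big\{\frac Km,\frac TK\Big\}.$$
We prove the last two rows of the following table for all $T\ge K$, $1\le m\le K/20$ and $0\le\ell\le\infty$.

| Stream | Optimal expected regret | Memory for $O(K^{1/3}T^{2/3})$ regret at all horizons |
|---|---|---|
| Fixed [Wan23] | $\Theta(K^{1/3}T^{2/3})$ | $O(\log^*K)$ suffices |
| $\ell$-preview (Theorems 1, 4) | $\Theta(K^{1/3}T^{2/3}+\Psi)$ | one arm for $\ell=0$; $\Theta(\log K)$ for $\ell=\infty$ |
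| Adaptive (Theorems 2, 3) | $\Theta((K\Lambda)^{1/3}T^{2/3})$ | $\Theta(K)$ |

A preview of $\ell\le m(T/K)^{2/3}$ rewards costs only a constant factor. With unlimited preview and a single-arm memory, the optimal regret has three regimes:

- $\Theta(K^{1/3}T^{2/3})$ for $T\le K^4/\ln^3K$;
- $\Theta(T^{3/4}\ln^{1/4}K)$ for $K^4/\ln^3K\le T\le K^4\ln K$;
- $\Theta((K\ln K)^{1/3}T^{2/3})$ for larger $T$.

Thus for constant memory and, say, $T=K^5$, uniform exploration is optimal against both adversaries.

The preview lower bound rests on forgery. Among $\Omega(K)$ inferior arms, the adversary can find several whose early rewards are distributed almost exactly like those of the best arm, and it sends them together with the best arm. The upper bounds rest on a sampling rule under which the cost of every rejected arm is bounded by a function of that arm's own reward sequence. No reordering can change the sum of these bounds.

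**Additional discussions about the models.** Previews arise when a pull reads logged data that was also used to arrange the stream. For example, candidates may be evaluated on a fixed benchmark and submitted in an order chosen by someone who has run its first $\ell$ items. Adaptive streams arise when the supplier of new candidates reacts to how earlier ones were treated.

### 1.1 Related Work

Streaming $\varepsilon$-best arm algorithms were developed in [AW20, MPK21, JHTX21], and we borrow several of their ideas. The stored "king" and geometrically growing sample levels come from [AW20]. The frozen empirical threshold is used in [MPK21]. Jin et al. [JHTX21] use a replacement margin and a confidence level that grows with the time since the last replacement. Our Lemma 4.4 follows the decomposition by bands of means in the corrected version of their paper. The passage from smooth failure probabilities to expected regret is due to [Wan23].

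Further memory–regret trade-offs, including multi-pass and gap-dependent ones, appear in [AKP22, LZWL23, HYZ25, YZZ25]. To our knowledge, none of these works lets the stream depend on the rewards. Wang [Wan23] asked whether constant memory suffices for the optimal expected regret on fixed streams, and the constant-memory bound of [HYZ25] retains an iterated logarithm. The case $\ell=0$, $m=1$ of Theorem 4 gives a positive answer, by an analysis that in this case is close to [JHTX21].

Unlimited preview is the analogue of the almighty adversary in online selection [FSZ16]. Our adaptive adversary is modeled on adversarially robust streaming, and Lemma 4.3 uses the flip-number idea of [BJWY20]. Braverman et al. [BWWZ26] prove a logarithmic price for a different requirement, namely being correct at all times in a sliding window.

### 1.2 Preliminaries

**Streaming MABs.** Each arm $a$ has a distribution on $[0,1]$ with mean $\mu_a$, and a *tape* of independent samples from it. The $i$-th pull of $a$ returns the $i$-th entry of its tape. This is the usual reward-stack model [LS20].

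The algorithm may be randomized. It knows $K,T,m,\ell$ and identifies arms only by their positions in the stream. It may pull the arriving arm and the stored arms, and it must hold at most $m$ arms whenever it requests the next one. Our lower bounds restrict no other storage, and our algorithm keeps $O(1)$ numbers per held arm.

**Regret.** If $A_t$ is the arm pulled in trial $t$, the regret is $R_T=\sum_{t=1}^T(\mu^*-\mu_{A_t})$, where $\mu^*$ is the largest mean among all $K$ arms. If the trials run out early, we let the algorithm read the rest of the stream without pulling. We assume $T\ge K$ and $1\le m\le K/20$ throughout.

**Adversaries.** An *$\ell$-preview adversary* fixes $K$ distributions, after which the tapes are drawn independently. At each request it chooses which remaining arm to send. It may use its own coins, the first $\ell$ entries of all tapes, and everything the algorithm has done and observed.

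An *adaptive adversary* chooses a distribution at each request, using its own coins and everything the algorithm has done and observed. A fresh tape is then drawn from that distribution.

**A second description of $\Psi$.** Let
$$g(\varepsilon)=\min\{K/m,\ 1/\varepsilon\}\cdot\min\{\ell,\ \varepsilon^{-2}\ln K\}.$$
Expanding the product writes $g$ as a minimum of four nonincreasing functions. The four terms of $\Psi$ are the values at which these functions cross the line $\varepsilon\mapsto T\varepsilon$. Hence, for $\ell\ge1$,
$$g(\Psi/T)=\Psi,\qquad g(\varepsilon)\le\Psi\quad\text{for all }\varepsilon\ge\Psi/T. \tag{1}$$
For $\ell=0$ both $g$ and $\Psi$ vanish. In all cases $\Psi\le T$.

Two standard inequalities are collected in Appendix A.

## 2 The Tight Regret Lower Bounds

Both adversaries can play a fixed stream, so the following result applies to both.

**Proposition 2.1** ([Wan23, Theorem 1])**.** *For $T\ge K$, every single-pass algorithm storing at most $K/20$ arms has $\mathbb E[R_T]=\Omega(K^{1/3}T^{2/3})$ on some fixed stream.*

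All arms in this section are Bernoulli, and our streams begin with blocks of consecutive arms. *Stage $k$* runs from the arrival of the first arm of block $k$ to the request for the first arm after that block. At most $m$ arms are held when a stage ends. As in [Wan23], we punish slow algorithms by ending the stream with a very good arm.

### 2.1 Orders Chosen After a Preview

**Theorem 1.** *For every single-pass algorithm with memory $m$, there is an $\ell$-preview adversary against which $\mathbb E[R_T]=\Omega(K^{1/3}T^{2/3}+\Psi)$. This adversary fixes the entire order before the algorithm starts.*

The forgery uses truncated rejection sampling, a standard tool (see [BP23] for sharp versions).

**Lemma 2.2.** *Let $P,Q$ be distributions on a finite set with $P>0$. Let $A=\sum_xQ(x)^2/P(x)$ and $M\ge2A$. Given $d\ge1$ independent samples from $P$, one can randomly select one of them so that its law is within total variation distance $A/M+e^{-d/(2M)}$ of $Q$.*

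*Proof.* Accept each sample $x$ with probability $\min\{1,Q(x)/(MP(x))\}$. Select the first accepted sample, or the first sample if none is accepted. Let $z=\sum_x\min\{MP(x),Q(x)\}$. Markov's inequality gives
$$z\ge Q(Q/P\le M)\ge1-A/M\ge1/2.$$
Each sample is accepted with probability $z/M$, so all are rejected with probability at most $e^{-d/(2M)}$. Given that some sample is accepted, the selected one has law $\min\{MP,Q\}/z$. Both this law and $Q$ dominate $\min\{MP,Q\}$, so their distance is at most $1-z\le A/M$. ∎

#### Proof of Theorem 1

By Proposition 2.1 we may assume $\Psi>C_0K^{1/3}T^{2/3}$ for a large absolute constant $C_0$. Then $\ell\ge1$, and the third term of $\Psi$ gives $\ln K>C_0^3m$. In particular $K$ is large and $m\le\ln K$. Set
$$\gamma=\frac{\Psi}{8T},\qquad w=2m,\qquad r=\Big\lfloor\min\Big\{\frac K{2w},\frac1{4\gamma}\Big\}\Big\rfloor,\qquad n=\min\Big\{\ell,\Big\lfloor\frac{\ln K}{24\gamma^2}\Big\rfloor\Big\}.$$
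For $0\le k\le r$ let $p_k=\frac14+k\gamma$, which is at most $\frac12$.

We have $r\ge\frac18\min\{K/m,T/\Psi\}$ and $n\ge\min\{\ell,(T/\Psi)^2\ln K\}$. So (1) gives $rn\ge\Psi/8$. Since $\Psi\ge K^{1/3}T^{2/3}$ and $K$ is large, we also have $n\le\frac83(T/K)^{2/3}\ln K\le T/2$.

> **The staircase stream**
> 1. For $k=1,\dots,r$, block $k$ consists of $w$ arms of mean $p_k$.
> 2. The remaining $K-rw\ge K/2$ arms have mean $1$.

Let $N_k$ be the number of pulls made in stage $k$. We distinguish two cases by the behavior of the algorithm on this fixed stream.

**Case A) $\Pr(N_k>n)\ge1/2$ for every $k$.** Each pull in these stages has regret at least $1/2$. Hence on the staircase $\mathbb E[R_T]\ge rn/4\ge\Psi/32$.

**Case B) $\Pr(N_k\le n)>1/2$ for some $k$.** We use a different set of arms, ordered to look like the staircase through stage $k$.

> **The forged stream**
> 1. The arms are blocks $1,\dots,k-1$ of the staircase, one arm $a^*$ of mean $p_k$, and a pool of $K-(k-1)w-1\ge K/2$ arms of mean $p_{k-1}$.
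> 2. Take $w-1$ disjoint groups of $d=\lfloor K/(2w)\rfloor$ pool arms. Select one *impostor* from each group by applying Lemma 2.2 to the first $n$ entries of its tapes, with $P=\mathrm{Ber}(p_{k-1})^{\otimes n}$, $Q=\mathrm{Ber}(p_k)^{\otimes n}$ and $M=\sqrt K$.
> 3. Send blocks $1,\dots,k-1$. As block $k$, send the impostors with $a^*$ inserted at a uniformly random position $I\in[w]$. Then send the rest of the pool.

Since $n\le\ell$, an $\ell$-preview adversary can form this order. Lemma A.2 gives $A\le e^{6n\gamma^2}\le K^{1/4}$, so Lemma 2.2 applies.

Let $\mathcal E$ be the event that $N_k\le n$ and the arm in position $I$ of block $k$ is not held when stage $k$ ends. On the staircase, take $I$ uniform and independent of everything else. There,
$$\Pr(\mathcal E)\ge\Pr(N_k\le n)\,(1-m/w)\ge1/4.$$

The event $\mathcal E$ is determined by $I$, the algorithm's coins, the tapes of the earlier blocks, and the first $n$ entries of the tapes in block $k$. The impostors come from disjoint groups and are therefore independent. So the joint laws of these data on the two streams differ in total variation by at most
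$$w\big(K^{-1/4}+e^{-d/(2\sqrt K)}\big)\le1/8,$$
because $w\le2\ln K$ and $K$ is large. Hence $\Pr(\mathcal E)\ge1/8$ on the forged stream.

On $\mathcal E$, the arm $a^*$ is pulled at most $n\le T/2$ times in total. Every other arm is worse by at least $\gamma$. Therefore $\mathbb E[R_T]\ge\gamma T/16=\Psi/128$.

**Wrapping up the proof.** In both cases $\mathbb E[R_T]\ge\Psi/128$, and we assumed $\Psi\ge K^{1/3}T^{2/3}$. ∎

### 2.2 Adaptive Streams

**Theorem 2.** *For every single-pass algorithm with memory $m$, there is an adaptive adversary against which $\mathbb E[R_T]=\Omega((K\Lambda)^{1/3}T^{2/3})$. This adversary needs to observe only which arms are pulled.*

The adversary offers a sequence of small improvements, and stops as soon as the algorithm overlooks one.

#### Proof of Theorem 2

Let $L=\min\{K/m,T/K\}$. By Proposition 2.1 we may assume that $L$ exceeds a large absolute constant. Set
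$$r=\lfloor L^{1/5}\rfloor,\qquad w=\Big\lfloor\frac{K-1}r\Big\rfloor,\qquad\gamma=\Big(\frac{K\ln r}T\Big)^{1/3},\qquad n=\Big\lfloor\frac{\ln r}{6\gamma^2}\Big\rfloor,\qquad p_k=\frac14+k\gamma .$$
Then $w\ge K/(2r)$. Also $r\gamma\le L^{1/5}(\ln L/L)^{1/3}\le1/4$, so $p_r\le1/2$. Since $\gamma^{-2}\ln r=\gamma T/K$, we have $Kn\ge\gamma T/12$ and $n\le T/2$.

> **The adaptive stream**
> 1. For $k=1,\dots,r$, toss a fair coin. On tails, block $k$ consists of $w$ arms of mean $p_{k-1}$. On heads, a uniformly random one of these is replaced by a *planted* arm of mean $p_k$.
> 2. If block $k$ has a planted arm that is pulled at most $n$ times in stage $k$, then *cut*: all remaining arms have mean $0$, and no further stage is played.
> 3. If no cut occurs, all arms after block $r$ have mean $1$.

**A single stage.** Condition on any history in which stage $k$ is about to be played. Write $\Pr_0$ for the law of the stage on tails, and $\Pr_i$ for its law when position $i$ is planted. Let $E_i$ be the event that position $i$ is pulled at most $n$ times in the stage.

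An event $E\subseteq E_i$ determined by the stage depends on the tape of position $i$ only through its first $n$ entries. Since $e^{6n\gamma^2}\le r$, Lemma A.2 gives
$$\Pr\nolimits_0(E)^2/r\ \le\ \Pr\nolimits_i(E)\ \le\ \sqrt{r\Pr\nolimits_0(E)}. \tag{2}$$

Call the stage *slow* if it contains more than $nw/2$ pulls. If $\Pr_0(\text{slow})\ge1/2$, then the stage is slow with probability at least $1/4$.

Suppose instead that $\Pr_0(\text{slow})<1/2$. In a stage that is not slow, at least half of the events $E_i$ occur, so $\frac1w\sum_i\Pr_0(E_i)\ge1/4$. By (2) and convexity, a cut then has probability $\frac1{2w}\sum_i\Pr_i(E_i)\ge1/(32r)$. In both cases,
$$\frac{\Pr(\text{stage $k$ is slow})}r+\Pr(\text{cut at stage }k)\ge\frac1{32r}. \tag{3}$$

Let $F_i$ be the event that $E_i$ occurs and position $i$ is held when the stage ends. Then $\sum_i\Pr_0(F_i)\le m$. By (2) and concavity, the probability of a cut with the planted arm still held is at most $\sqrt{rm/w}$.

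**Wrapping up the proof.** Let $S$ be the number of slow stages played, and let $V=S/r+\mathbf 1[\text{a cut occurs}]$, so $0\le V\le2$. Each stage is played with probability at least $1-\Pr(\text{cut})\ge1-\mathbb E[V]$. Summing (3) over the stages gives $\mathbb E[V]\ge(1-\mathbb E[V])/32$, so $\mathbb E[V]\ge1/33$.

Let $H$ be the event that a cut occurs with the planted arm still held. For large $L$,
$$\Pr(H)\le r\sqrt{rm/w}\le\sqrt{2r^4/L}\le1/132.$$

Suppose $H$ does not occur. If there is a cut, the planted arm of that stage beats every other arm by at least $\gamma$ and is lost after at most $T/2$ pulls. So $R_T\ge\gamma T/2$. If there is no cut, then $\mu^*=1$ and
$$R_T\ge\frac{Snw}4\ge\frac Sr\cdot\frac{Kn}8\ge\frac Sr\cdot\frac{\gamma T}{96}.$$
Either way $R_T\ge V\gamma T/96$. Therefore
$$\mathbb E[R_T]\ge\frac{\gamma T}{96}\Big(\frac1{33}-\frac2{132}\Big)=\Omega\big((K\ln r)^{1/3}T^{2/3}\big).$$
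Since $\ln r=\Omega(\Lambda)$, the theorem follows. ∎

## 3 An Algorithm Whose Cost Is Robust to Reordering

Our algorithm reads the stream in batches of $m$ arms and always samples the arm with the best pessimistic score. The penalty in the score shrinks as an arm is sampled. So an arm in the lead stays in the lead unless its own tape behaves atypically, and we can charge every wasted pull to that tape.

> **Parameters**
>
> The inputs are an accuracy $\varepsilon\in(0,1]$, an integer $s_0\ge\varepsilon^{-2}$, and a *depth function* $D(u)$.
>
> Cut each tape into consecutive segments of lengths $s_j=8^js_0$ for $j=0,1,\dots$. Let $Y_{a,j}$ be the average of segment $j$ of arm $a$, and let
> $$Z_{a,j}=Y_{a,j}-3\varepsilon2^{-j}.$$
> An arm is *at level $j$* when exactly its segments $0,\dots,j$ have been pulled. Its *score* is then $Z_{a,j}$.

> **Pessimistic Ascent**
>
> Start with no king, threshold $\theta=-\infty$, and counter $u=0$. While arms remain:
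> 1. Read a batch of $m$ arms (fewer at the end) without pulling, and add its size to $u$. Let $J$ be the least $j\ge1$ with $s_j\ge D(u)$.
> 2. Bring every arm of the batch to level $0$.
> 3. Let $a$ be the arm of the batch with the highest score, breaking ties in favor of the most recently pulled arm.
>    - (a) If its score is at most $\theta+\varepsilon$, discard the batch.
>    - (b) Otherwise, if $a$ is at level $J$, *crown* it: make it the king, set $\theta=Z_{a,J}$ and $u=0$, and discard all other arms.
>    - (c) Otherwise, move $a$ up one level and repeat Step 3.
>
> Return the king.

At each request the algorithm holds at most the king and $m-1$ arms of the batch, so its memory is $m$. The first batch always produces a king.

Write $N$ for the total number of pulls, $\mu_{\rm out}$ for the mean of the returned arm, and $\theta_{\rm out}$ for the final threshold. The threshold never decreases. Moreover, with $\theta$ denoting its updated value,
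$$\text{when a batch ends, each of its arms has score at most }\theta+\varepsilon. \tag{4}$$

**Lemma 3.1.** *There are at most $5\min\{K/m,1/\varepsilon\}$ crownings. Against either adversary,*
$$\mathbb E[N]=O\Big(Ks_0+\mathbb E\sum_{\text{crownings}}D(u)\Big),$$
*where $u$ is the value of the counter just before the crowning.*

*Proof.* There is at most one crowning in each of the $\lceil K/m\rceil$ batches. Scores lie in $[-3\varepsilon,1]$, and each crowning raises $\theta$ by more than $\varepsilon$. So there are also at most $4+1/\varepsilon$ crownings. This proves the first claim.

A crowned arm is pulled at most $2s_J\le16\max\{s_0,D(u)\}$ times. It remains to bound the pulls of arms that are never crowned.

Call level $j$ of arm $a$ *atypical* if $|Y_{a,j}-\mu_a|>\varepsilon2^{-j}$. By Hoeffding's inequality, this has probability at most $2\exp(-2^{j+1})$. Let $h_a$ be the last atypical level on the whole tape, with $h_a=-1$ if there is none. If levels $j-1$ and $j$ are both typical, then
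$$Z_{a,j}-Z_{a,j-1}\ge-\varepsilon2^{-j}-\varepsilon2^{-(j-1)}+3\varepsilon2^{-j}=0.$$

Suppose $a$ is never crowned and finishes at level $j\ge1$. Just before its last move it had the highest score in its batch, and that score exceeded $\theta+\varepsilon$. If $Z_{a,j}\ge Z_{a,j-1}$, it would be selected again and then either crowned or moved. Hence $Z_{a,j}<Z_{a,j-1}$, which forces $j\le h_a+1$. The same bound holds trivially when $j=0$.

So in every order, an uncrowned arm is pulled at most $2s_{h_a+1}$ times. This quantity depends only on the arm's mean and tape, and
$$\mathbb E[s_{h_a+1}]\le s_0+\sum_{j\ge0}8^{j+1}s_0\cdot2\exp(-2^{j+1})=O(s_0).$$
Against a preview adversary, we sum this over the $K$ arms fixed at the outset. Against an adaptive adversary, we sum over stream positions, conditioning on the history at the moment each tape is drawn. ∎

The next lemma shows that every arm is likely to force a final threshold near its own mean or above. For an integer $c\ge1$, call arm $a$ *$c$-unlucky* if $Y_{a,j}<\mu_a-c\varepsilon$ for some $j\ge0$. This too is a property of the arm's mean and tape alone.

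**Lemma 3.2.** *An arm is $c$-unlucky with probability at most $2\exp(-2s_0\varepsilon^2c^2)$. If $a$ is not $c$-unlucky, then $\theta_{\rm out}\ge\mu_a-(c+4)\varepsilon$.*

*Proof.* By Hoeffding's inequality, the probability is at most $\sum_{j\ge0}\exp(-2\cdot8^js_0\varepsilon^2c^2)$. This sum is at most twice its first term. If $a$ is not $c$-unlucky, all its scores are at least $\mu_a-(c+3)\varepsilon$, and (4) gives the second claim. ∎

## 4 The Tight Expected Regret Upper Bounds

### 4.1 From Smooth Failure to Regret

We say that Pessimistic Ascent *fails smoothly* if
$$\Pr\big(\mu_{\rm out}<\mu^*-(2c+5)\varepsilon\big)\le10e^{-c^2}\qquad\text{for every integer }c\ge1.$$
The following is a version of the Smooth-Failure Bounded-Regret Lemma of [Wan23].

**Lemma 4.1.** *Run Pessimistic Ascent, stopping if the trials run out, and spend all remaining trials on the returned arm. If it fails smoothly, then $\mathbb E[R_T]\le\mathbb E[N]+O(T\varepsilon)$.*

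*Proof.* Here $N$ and $\mu_{\rm out}$ refer to the run without a limit on pulls, with the adversary's strategy extended arbitrarily beyond $T$ pulls. If $N\ge T$, then $R_T\le T\le N$. Otherwise the two runs coincide. In both cases $R_T\le N+T(\mu^*-\mu_{\rm out})$. Summing the tail bound gives $\mathbb E[\mu^*-\mu_{\rm out}]=O(\varepsilon)$. ∎

### 4.2 Fixed Depth: Unlimited Preview and Adaptive Streams

In this subsection $D(u)=(1+\ln K)/\varepsilon^2$, so all batches share the same deterministic level $J$. By a union bound over the $K$ tapes, some arm has $Y_{a,J}>\mu_a+c\varepsilon$ with probability at most $Ke^{-2c^2(1+\ln K)}\le e^{-2c^2}$. The returned arm has $Y_{a,J}\ge\theta_{\rm out}$. Hence, against either adversary,
$$\Pr(\mu_{\rm out}<\theta_{\rm out}-c\varepsilon)\le e^{-2c^2}. \tag{5}$$

**Lemma 4.2.** *With fixed depth and $s_0=\lceil\varepsilon^{-2}\rceil$, the algorithm fails smoothly against every preview adversary, including $\ell=\infty$.*

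*Proof.* The best arm is fixed before the tapes are drawn. Apply Lemma 3.2 to it and combine with (5). ∎

An adaptive adversary can decide which arm is best after seeing which arms were unlucky. We show that it has few arms to choose from.

**Lemma 4.3.** *Let $\lambda=\lceil\min\{K/m,1/\varepsilon\}\rceil$. With fixed depth and $s_0=\lceil(1+\ln\lambda)/\varepsilon^2\rceil$, the algorithm fails smoothly against every adaptive adversary.*

*Proof.* In each batch, consider the first arm of highest mean. *Mark* it if this is the first batch, or if its mean exceeds that of the last marked arm by more than $\varepsilon$. At most $\lambda$ arms are marked, and the last marked arm has mean at least $\mu^*-\varepsilon$.

The algorithm makes no pull while it reads a batch. So the marking is decided before any entry of that batch's tapes is revealed. By Lemma 3.2, the probability that some marked arm is $c$-unlucky is at most
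$$2\lambda e^{-2c^2(1+\ln\lambda)}\le2e^{-2c^2}.$$
If none is, then $\theta_{\rm out}\ge\mu^*-(c+5)\varepsilon$. Combining this with (5) finishes the proof. ∎

**Theorem 3.** *There is a deterministic single-pass algorithm with memory $m$ and $\mathbb E[R_T]=O((K\Lambda)^{1/3}T^{2/3})$ against every adaptive adversary.*

*Proof.* Take $\varepsilon=(K\Lambda/T)^{1/3}$, which is at most $1$ because $\Lambda\le T/K$. Use the parameters of Lemma 4.3. By Lemma 3.1,
$$\mathbb E[N]=O\Big(\frac{K(1+\ln\lambda)+\lambda(1+\ln K)}{\varepsilon^2}\Big).$$
The function $x/(1+\ln x)$ is nondecreasing for $x\ge1$, and $\lambda\le K$. So the second term in the numerator is at most the first.

Since $1/\varepsilon\le T/K$, we have $\lambda\le2\min\{K/m,T/K\}$, and so $1+\ln\lambda\le2\Lambda$. Thus $\mathbb E[N]=O(K\Lambda/\varepsilon^2)=O(T\varepsilon)$, and Lemma 4.1 gives the claim. ∎

### 4.3 Growing Depth: Short Previews

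When $\ell$ is small, the fixed depth is wasteful. It is enough for the top segment to lie beyond the preview and to grow slowly between crownings.

**Lemma 4.4.** *Let $\ell<\infty$. With $s_0=\lceil\varepsilon^{-2}\rceil$ and $D(u)=\max\{8\ell,(1+\ln u)/\varepsilon^2\}$, the algorithm fails smoothly against every $\ell$-preview adversary.*

*Proof.* Fix $c\ge1$ and let $x=\mu^*-(c+4)\varepsilon$. Lemma 3.2 gives $\theta_{\rm out}\ge x$ except with probability $2e^{-2c^2}$. Call the crowning of an arm $a$ *false* if $Y_{a,J}\ge x$ and $\mu_a\le x-c\varepsilon$. It suffices to show that a false crowning occurs with probability at most $8e^{-c^2}$.

**Checks and reigns.** A *check* is the move of an arm to the top level $J$ of its batch. Since $s_{J-1}=s_J/8\ge\ell$, segment $J$ lies beyond the preview, and it has not been pulled before. Its entries are therefore fresh samples, conditionally on the previews, the adversary's coins and all earlier observations.

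A *reign* is a maximal run of batches that begin with the same threshold. If the checked arm is the $v$-th arm read in its reign, then $u\ge v$. So for $z\ge1$,
$$\Pr(Y_{a,J}\ge\mu_a+z\varepsilon\mid\text{past})\le e^{-2z^2(1+\ln v)}\le e^{-2z^2}/v^2. \tag{6}$$
Each arm is checked at most once, so the weights $1/v^2$ sum to at most $2$ in each reign.

Fix an integer $k\ge c$. Let *band $k$* consist of the arms with $x-(k+1)\varepsilon<\mu_a\le x-k\varepsilon$. Call a reign *low* if its threshold is below $x-(k+5)\varepsilon$. We bound the probability of a false crowning from band $k$ separately for the two kinds of reign.

**Low reigns.** A check of a band-$k$ arm gives $Y_{a,J}\ge\mu_a-\varepsilon$ with conditional probability at least $1-e^{-2}>1/2$. In that case, since $J\ge1$, the arm ends its batch with score at least $\mu_a-\frac52\varepsilon$. By (4), the threshold after the batch is then at least $\mu_a-\frac72\varepsilon>x-(k+5)\varepsilon$, so no later reign is low.

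Apply this to the first band-$k$ check of each low reign. It follows that the expected number of low reigns containing a band-$k$ check is at most $2$. So the weights of all band-$k$ checks in low reigns have expected sum at most $4$. By (6) with $z=k$, the probability that one of these checks gives $Y_{a,J}\ge x$ is at most $4e^{-2k^2}$.

**Other reigns.** Number the remaining reigns $i=0,1,\dots$ in order. Each crowning raises the threshold by more than $\varepsilon$, so reign $i$ has threshold $\theta\ge x-(k+5-i)\varepsilon$. A false crowning of a band-$k$ arm in this reign requires
$$Y_{a,J}\ge\max\{x,\theta+\varepsilon\}\ge\mu_a+\max\{k,i-4\}\,\varepsilon.$$
By (6), the total probability of such a crowning is at most
$$\sum_{i\ge0}2e^{-2\max\{k,i-4\}^2}\le2(k+6)e^{-2k^2}.$$

Adding the two cases and summing over the bands, a false crowning has probability at most
$$\sum_{k\ge c}(2k+16)e^{-2k^2}\le e^{-c^2}\sum_{k\ge1}(2k+16)e^{-k^2}\le8e^{-c^2}.\qquad∎$$

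**Theorem 4.** *For every $0\le\ell\le\infty$, there is a deterministic single-pass algorithm with memory $m$ and $\mathbb E[R_T]=O(K^{1/3}T^{2/3}+\Psi)$ against every $\ell$-preview adversary.*

*Proof.* Take $\varepsilon=\max\{(K/T)^{1/3},\Psi/T\}\le1$ and $s_0=\lceil\varepsilon^{-2}\rceil$. We choose the depth function so that
$$\mathbb E[N]=O\big(K/\varepsilon^2+g(\varepsilon)\big). \tag{7}$$

If $\ell>\varepsilon^{-2}\ln K$, use the fixed depth of Lemma 4.2. Then (7) follows directly from Lemma 3.1.

Otherwise, use the growing depth of Lemma 4.4. The values of $u$ at the crownings sum to at most $K$, and $1+\ln u\le u$. Hence
$$\sum_{\text{crownings}}D(u)\le40\,\ell\min\{K/m,1/\varepsilon\}+K/\varepsilon^2,$$
and Lemma 3.1 again gives (7).

In both cases the algorithm fails smoothly. By Lemma 4.1 and (1),
$$\mathbb E[R_T]=O\big(K/\varepsilon^2+g(\varepsilon)+T\varepsilon\big)=O(K^{1/3}T^{2/3}+\Psi).\qquad∎$$

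## 5 Conclusion

We determined the optimal single-pass regret against two kinds of reward-dependent streams. The memory needed for $O(K^{1/3}T^{2/3})$ regret at all horizons is one arm when the order is fixed in advance, $\Theta(\log K)$ arms when the order may depend on all rewards, and $\Theta(K)$ arms when the arms are chosen adaptively.

Our forged order is carefully designed. It would be interesting to know whether a natural order, such as sorting by the average of the preview, can force the same regret. It is also open how much additional passes help against either adversary.

## A Technical Preliminaries

**Proposition A.1** (Hoeffding's inequality)**.** *Let $Y$ be the average of $s$ independent $[0,1]$-valued samples with mean $\mu$. For $t>0$, each of $\Pr(Y\ge\mu+t)$ and $\Pr(Y\le\mu-t)$ is at most $e^{-2st^2}$.*

**Lemma A.2.** *Let $p,q\in[\frac14,\frac12]$ with $|p-q|=\gamma$, and let $P=\mathrm{Ber}(p)^{\otimes n}$ and $Q=\mathrm{Ber}(q)^{\otimes n}$. Then $\sum_xQ(x)^2/P(x)\le e^{6n\gamma^2}$. Consequently, for every $f:\{0,1\}^n\to[0,1]$,*
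$$(\mathbb E_Qf)^2\le e^{6n\gamma^2}\,\mathbb E_Pf.$$
*Both statements also hold with $P$ and $Q$ exchanged.*

*Proof.* The sum equals $\big(1+\frac{\gamma^2}{p(1-p)}\big)^n$, and $p(1-p)\ge3/16$. By Cauchy–Schwarz,
$$(\mathbb E_Qf)^2\le\Big(\sum_xQ(x)^2/P(x)\Big)\,\mathbb E_Pf^2,$$
and $f^2\le f$. The hypotheses are symmetric in $p$ and $q$. ∎
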